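# The Statistical Accuracy-Communication Trade-off in Personalized Federated Learning without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose $m$ clients hold $n$ samples each, $N=mn$, and their optimal models lie within distance $R$ of their mean. With strongly convex losses, a few communication rounds give every client the minimax squared error $1/N+R^2\wedge 1/n$, in any dimension $d$. Experiments have suggested that this extends to non-convex losses. We determine what happens under a mild relaxation of convexity: each client's risk satisfies the Polyak–Łojasiewicz inequality and has a unique minimizer. A client alone still attains error $1/n$, but collaboration has three regimes. For $d\lesssim n$, the convex rate is attainable in $O(\log N)$ rounds. For $n\ll d\lesssim N$, pooled data still give that rate, yet improving on local training takes $2^{\Omega(d)}$ bits, even when $R=0$ and rounds are unlimited. For $d\gg N$, the statistical rate itself changes: at $R=0$ it becomes $e^{\Theta(\sqrt{\log(d/N)})}/N$, capped at $1/n$.

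## 1 Introduction

Personalized federated learning (PFL) rests on the premise that clients with similar optimal models can help each other. Yu, He, Sun, Xue and Li (2025) made this precise for strongly convex losses. They showed that the standard regularized objective attains the rate $1/N+R^2\wedge1/n$, and that more collaboration buys accuracy at a moderate cost in communication. Their result assumes nothing about the similarity of the client distributions beyond the closeness of their minimizers.

The models trained in practice are non-convex, and usually have more parameters than a client has samples. Yu et al. report neural network experiments as evidence that their conclusions extend to this setting. We ask whether the guarantees extend: *without convexity, does closeness of the optimal models make collaboration useful, and at what cost in communication?*

We answer this for risks that satisfy the Polyak–Łojasiewicz (PL) inequality and have a unique minimizer. In this class each client's own problem is easy, so any difficulty comes from collaboration. Our contributions are the following.

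• **Statistical accuracy.** We characterize the minimax error as a function of $m,n,d,R$, up to the base of one exponential. When the minimizers coincide, non-convexity costs a factor $e^{\Theta(\sqrt{\log(d/N)})}$. Thus no dimension-free speedup exists, although most of the speedup survives far beyond the range $d\lesssim N$ of uniform convergence.

• **Communication efficiency.** For $d\lesssim n$, the optimal error is attained with $O(d\log^2N)$ bits per client. For $d\gg n$, no protocol with $2^{cd}$ bits improves on local training by more than a constant factor. This lower bound allows arbitrary messages, rounds and local computation.

• **An all-or-nothing trade-off.** The gradual trade-off of the convex theory is replaced by a transition at $d\asymp n$. Beyond it, training alone is minimax optimal under every subexponential communication budget.

## 2 Related Works

Chen et al. (2023) proved the lower bound $1/N+R^2\wedge1/n$ for strongly convex losses and matched it by choosing between local and global training. Yu et al. (2025) matched it with a single regularized objective. Duan and Wang (2023) treat unknown similarity and outlier tasks under convexity. Collaboration guarantees under the PL inequality, such as those of Chayti et al. (2021) and Philippenko et al. (2025), rely on similarity of the clients' gradients. Our results show that similarity of minimizers cannot replace such assumptions.

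The closest impossibility result is that of Hanneke and Kpotufe (2022), for classification tasks that share an optimal classifier. Their obstacle is that the learner does not know which tasks are informative. Here every client is informative and learns at the parametric rate by itself. Salehkaleybar et al. (2021) prove communication barriers exponential in $d$, but for one round. The multi-round lower bounds of Arjevani and Shamir (2015) concern convex losses and a structured class of algorithms.

Our proofs borrow several ideas. Random decoys at nearly orthogonal locations come from Feldman (2016), and coset codes that hide a message from partial observation come from Ozarow and Wyner (1984). The communication argument is in the style of Babai et al. (1986) and Shamir (2014). The upper bounds use anchored gradients (Johnson and Zhang, 2013), the chain-rule pigeonhole argument of correlation rounding (Raghavendra and Tan, 2012), and uniform convergence of landscapes as in Mei et al. (2018).

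**Notation.** $B(w,r)$ is a closed Euclidean ball and $a\wedge b=\min\{a,b\}$. Mutual information $I$ is in nats. The constants $c,C>0$ depend only on the condition number $\kappa$ and may change between lines. In the lower bounds they are absolute.

## 3 Preliminaries

Client $i\in[m]$, $m\ge2$, holds a set $S_i$ of $n$ independent samples from $\mathcal D_i$. A sample $z$ is identified with its loss $\ell(\cdot,z):\mathbb R^d\to\mathbb R$, whose values and gradients are assumed integrable. Let $F_i=\mathbb E_{z\sim\mathcal D_i}\ell(\cdot,z)$, with minimizer $w_i$, and let $\bar w=\frac1m\sum_iw_i$. We write $L(\cdot;Z)$ for the average loss over a batch $Z$.

The formulation studied by Yu et al. is

$$\min_{w^{(g)},\{w^{(i)}\}}\ \frac1m\sum_{i}\Big(L(w^{(i)};S_i)+\frac\lambda2\|w^{(i)}-w^{(g)}\|^2\Big),\tag{1}$$

where $\lambda$ sets the personalization degree.

We allow any method. In a *$B$-bit protocol*, the clients write at most $B$ bits in total on a public board. They have shared randomness and unlimited computation, and the board determines who writes next. A server has no data, so its messages are free. Client $i$ finally computes an estimate $\hat w_i$ from $S_i$ and the board.

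## 4 Convergence Rate Analysis

### 4.1 Effect of Non-convexity on Statistical Accuracy

We choose units in which the PL constant and the noise level are one.

**Assumption 1 (Smoothness).** Every $\nabla\ell(\cdot,z)$ is $\kappa$-Lipschitz.

**Assumption 2 (PL inequality).** Each $F_i$ has a unique minimizer $w_i$, with $\|w_i\|\le1$, and $\|\nabla F_i(w)\|^2\ge2(F_i(w)-F_i(w_i))$ for all $w$.

**Assumption 3 (Variance at the optimum).** $\mathbb E_{z\sim\mathcal D_i}\|\nabla\ell(w_i,z)\|^2\le1$.

Assumptions 1 and 3 are those of Yu et al. Assumption 2 replaces their strong convexity of the empirical loss. The PL inequality implies quadratic growth (Karimi et al., 2016, Theorem 2), so

$$\tfrac12\|w-w_i\|^2\le F_i(w)-F_i(w_i)\le\tfrac\kappa2\|w-w_i\|^2.\tag{2}$$

Define

$$\mathcal E(B)=\inf_{B\text{-bit protocols}}\ \sup\ \max_i\ \mathbb E\|\hat w_i-w_i\|^2,$$

where the supremum is over instances satisfying Assumptions 1–3 and $\max_i\|w_i-\bar w\|\le R$. We write $\mathcal E(\infty)$ for the minimax error with pooled data. Local stochastic gradient descent gives $\mathcal E(0)\le C/n$ in every dimension (Lemma 1).

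Put $D=1+d/N$ and

$$\Psi(\beta)=\frac1n\ \wedge\ \min_{K\in\{1,2,\dots\}}\ \beta^K\Big(R^2+\frac{D^{1/K}}N\Big).$$

**Theorem 1.** There is an absolute constant $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$.

(a) For all $m,n,d,R$, we have $\mathcal E(\infty)\ge c\,\Psi(2)$.

(b) If $n\ge Ce^{C\sqrt{\log D}}\log^3N$, then $\mathcal E(\infty)\le C\,\Psi(\beta)$, where $\beta$ depends only on $\kappa$.

The proof is in Appendix A. The condition in (b) holds for large $n$ whenever $m$ and $d$ are polynomial in $n$.

For $d\le N$, the choice $K=1$ recovers the convex rate. For $d\gg N$ and $R^2\le1/N$, the best $K$ is of order $\sqrt{\log D}$, and

$$\mathcal E(\infty)\asymp\frac1n\wedge\frac{e^{\Theta(\sqrt{\log(d/N)})}}N.$$

The extra factor grows faster than every power of $\log(d/N)$ and more slowly than every power of $d/N$.

**Remark 1 (Ideas of the proof).** Fix an anchor point $w^0$. A client that is told its minimizer can compute $\nabla F_i(w^0)$ accurately, because differences of sample gradients have little noise. Conversely, a client that is told $\nabla F_i(w^0)$ can find its minimizer.

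The upper bound passes an imaginary hint about $\bar w$ through these two maps. Each pass multiplies the hint's error $\delta$ by a constant and divides its information content by about $N\delta^2$. After $K$ passes the hint is short enough to guess and validate.

The lower bound runs this in reverse. The minimizer encodes $K$ keys at geometrically decreasing scales, and each key is encrypted with the next, longer one.

### 4.2 Effect of Non-convexity on Communication Efficiency

An average of PL functions can have spurious local minima even when the functions share their minimizer. A client with enough data can remove this problem by replacing its loss with its convex envelope.

**Theorem 2.** If $n\ge C(d+\log N)$, some protocol has error at most $C(1/N+R^2\wedge1/n)$ and uses $O(\log N)$ rounds, with $O(d\log N)$ bits per client per round.

Once the dimension exceeds the local sample size by a constant factor, no substitute for this exists.

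**Theorem 3.** If $\kappa\ge\kappa_0$ and $d\ge Cn$, then $\mathcal E(2^{cd})\ge c/n$ for every $m$ and every $R\ge0$.

Both proofs are in Appendix B. In the hard instance, each client's data are consistent with exponentially many minimizers. Collaboration then amounts to finding a common element of exponentially long lists.

**Remark 2.** Heterogeneity and non-convexity are both needed for these barriers. If the $F_i$ are all equal, or all strongly convex, their average satisfies the PL inequality. For $n\ge C\log N$, the argument of Lemma 1(a) applied to that average gives error $O(1/N+R^2)$ in $O(\log N)$ rounds, in every dimension.

## 5 Communication-Accuracy Trade-off

**Corollary 1.** Let $\kappa\ge\kappa_0$ and $R^2\le1/N$. The minimax error behaves as follows. The first row assumes the condition of Theorem 2, and the upper bounds in the next two assume that of Theorem 1(b).

| Dimension | Error with pooled data | Total communication |
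|---|---|---|
| $d\le cn$ | $1/N$ | $O(md\log^2N)$ bits attain it |
| $Cn\le d\le N$ | $1/N$ | $2^{\Omega(d)}$ bits are needed for error $o(1/n)$ |
| $d\gg N$ | $\frac1n\wedge\frac1Ne^{\Theta(\sqrt{\log(d/N)})}$ | $2^{\Omega(d)}$ bits are needed for error $o(1/n)$ |
| $d\ge Nm^{(\log_2m)/4}$ | $1/n$ | error $o(1/n)$ is impossible |

*Proof.* Combine Theorems 1–3 and Lemma 1(a). For the last row, $2^KD^{1/K}\ge2^{2\sqrt{\log_2D}}\ge m$ for every $K$, so $\Psi(2)=1/n$. ∎

**Comparison with existing literature.** In the convex theory, $R^2\ll1/n$ is the criterion for collaborating, and increasing $\lambda$ in (1) improves accuracy gradually. For $d\ge Cn$, Theorem 3 shows that this criterion fails even at $R=0$. No choice or schedule of $\lambda$, and no solver with subexponential communication, improves the worst-case rate of training alone. The gains seen in non-convex experiments must therefore rest on structure beyond closeness of the minimizers and Assumptions 1–3.

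## 6 Conclusion

Without convexity, most of the statistical value of collaboration remains, but over-parameterized clients need exponential communication to obtain any of it. Our results are worst-case and information-theoretic: the upper bounds use unlimited computation, and $\kappa_0$ is large and not optimized. The exact base of the exponential in Theorem 1 remains open, as does the rate when the condition on $n$ in part (b) fails.

## Appendix A. Proof of Statistical Convergence

### A.1 A Useful Lemma

**Lemma 1.**

(a) From $b$ of its own samples, client $i$ can estimate $w_i$ with mean squared error $C/b$.

(b) Let $\|w^0-w_i\|\le2r$ and $b\ge C$. There is a map $\psi$, not depending on the instance, such that for every fixed $\theta$ and a batch $Z$ of $b$ samples from $\mathcal D_i$,

$$\mathbb E\|\psi(\theta;Z)-w_i\|^2\le C\big(\|\theta-\nabla F_i(w^0)\|^2+r^2/\sqrt b\big).$$

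The map evaluates gradients only in a bounded set determined by $w^0,r,b,\kappa$.

*Proof.* For $w^{t+1}=w^t-g^t/\kappa$, smoothness gives

$$F_i(w^{t+1})\le F_i(w^t)-\tfrac1{2\kappa}\|\nabla F_i(w^t)\|^2+\tfrac1{2\kappa}\|g^t-\nabla F_i(w^t)\|^2.$$

Let $\Delta_t=\mathbb EF_i(w^t)-F_i(w_i)$. If $\mathbb E\|g^t-\nabla F_i(w^t)\|^2\le e_t+\frac14\mathbb E\|w^t-w_i\|^2$, then Assumption 2 and (2) yield

$$\Delta_{t+1}\le e^{-1/(2\kappa)}\Delta_t+e_t.\tag{3}$$

(a) Start at zero and use fresh minibatches of size $b_t=\lceil8\kappa^2e^{t/(4\kappa)}\rceil$. Since $\mathbb E\|\nabla\ell(w,z)\|^2\le2+2\kappa^2\|w-w_i\|^2$, we may take $e_t=2/b_t$. After $T$ steps, $\Delta_T\le Ce^{-T/(4\kappa)}$, and at most $Ce^{T/(4\kappa)}$ samples have been used. Apply (2).

(b) Project $\theta$ onto $B(0,2\kappa r)$, which contains $\nabla F_i(w^0)$. Split $Z$ into $T=\lceil2\kappa\log b\rceil$ parts $Z_t$ of size $b'\ge\max\{\sqrt b,8\kappa^2\}$. Take $T$ steps from $w^0$ with

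$$g^t=\theta+\nabla L(w^t;Z_t)-\nabla L(w^0;Z_t).$$

The mean squared error of $g^t$ is at most $\|\theta-\nabla F_i(w^0)\|^2+\kappa^2\mathbb E\|w^t-w^0\|^2/b'$. So (3) holds with $e_t=\|\theta-\nabla F_i(w^0)\|^2+Cr^2/\sqrt b$, and $\Delta_0\le2\kappa r^2$. The iterates stay bounded because $\|w^{t+1}-w^0\|\le2\|w^t-w^0\|+2r$. ∎

### A.2 The Upper Bound

**Lemma 2 (Contraction).** There is $A=A(\kappa)$ with the following property. Let $r\le1$, and let the integers $K,b\ge1$ satisfy

$$b\ge A^K,\qquad r^2\ge A^K\Big(R^2+\frac{(1+d/(mb))^{1/K}}{mb}\Big).\tag{4}$$

For each $w^0$ there is a procedure that uses $3Kb$ samples per client and returns a point in a finite subset of $B(w^0,r)$. If $\|w^0-\bar w\|\le r$, this point is within $r/6$ of $\bar w$ with probability at least $3/4$.

*Proof.* We choose a small $\epsilon=\epsilon(\kappa)$ first and a large $A$ afterwards. Put $\delta_0^2=r^2A^{-K/2}$. By (4), $\delta_0^2\ge\max\{R^2,r^2/\sqrt b\}$. Let $\mathcal N$ be a $\delta_0$-net of $B(w^0,r)$ with at most $(3r/\delta_0)^d$ points.

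If $br^2$ exceeds a large constant, apply Lemma 1(a) to one client and round to $\mathcal N$. So assume $br^2\le C$.

*Step 1: reduction to a prior.* The argument below evaluates losses only in a fixed ball. Round each sample loss to a countable dense subset of the $C^1$ functions on that ball, with error at most $\delta_0^2$. Every average of values or gradients then changes by at most $\delta_0^2$, which the constants below absorb.

The observations are now countable and the outputs finite. Randomized procedures therefore form a compact convex set, on which each instance's failure probability is affine and continuous. A function that is affine in each of two arguments, and continuous in a first argument ranging over a compact convex set, satisfies $\min\sup=\sup\min$ (Sion, 1958). So it suffices to succeed when the instance $\mathcal I$ is drawn from a known, finitely supported prior with $\|w^0-\bar w\|\le r$.

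Let $X$ be the data inspected so far. A *hint* is an $\mathcal N$-valued random variable $U$ such that, given $\mathcal I$, the pair $(U,X)$ is independent of the unused samples. Its *error* is $\mathbb E\|U-\bar w\|^2$ and its *cost* is $I(U;\mathcal I\mid X)$. The procedure never observes a hint. Initially $X$ is empty and $U$ is the net point nearest to $\bar w$. This hint has error at most $\delta_0^2$ and cost at most $d\log(3r/\delta_0)$.

*Step 2: compressing a hint.* Suppose $U$ has error at most $\delta^2$, where $\delta\ge\delta_0$, and cost at most $h$. We construct a hint with error at most $C\delta^2$ and cost at most $Ch/(mb\delta_0^2)$.

Take two fresh batches $Z_i,Z_i'$ of size $b$ from each client, and set $X_i=(X,Z_1,Z_1',\dots,Z_{i-1}',Z_i)$. The chain rule and data processing give

$$\sum_iI(U;Z_i'\mid X_i)\le I(U;\mathcal I\mid X)\le h.$$

Fix $i$ with $I(U;Z_i'\mid X_i)\le h/m$. Let $J=\lceil1/(b\delta_0^2)\rceil$. Using fresh randomness, draw batches $G_0,\dots,G_J$ independently from the conditional law of $Z_i'$ given $(U,X_i)$. Put

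$$\theta=\nabla F_i(w^0),\qquad\bar\theta=\mathbb E[\theta\mid U,X_i],\qquad\hat\theta=\frac1J\sum_{j=1}^J\nabla L(w^0;G_j).$$

Since $\nabla F_i(w_i)=0$, the vector $\nabla L(w^0;Z_i)-\nabla L(w_i;Z_i)$ estimates $\theta$ with mean squared error at most $4\kappa^2r^2/b$. Replacing $w_i$ by $U$ changes it by at most $\kappa\|U-w_i\|$ and makes it a function of $(U,X_i)$. The conditional mean is at least as accurate, so $\mathbb E\|\bar\theta-\theta\|^2\le C\delta^2$.

Given $(U,X_i)$, the summands of $\hat\theta$ are independent with mean $\bar\theta$. Their expected conditional variance is $\mathbb E\|\nabla L(w^0;Z_i')-\bar\theta\|^2\le C/b+C\delta^2$. Hence $\mathbb E\|\hat\theta-\theta\|^2\le C\delta^2$.

Given $\mathcal I$, the real batch $Z_i'$ is independent of $\hat\theta$. Lemma 1(b) and the triangle inequality therefore give

$$\mathbb E\|\psi(\hat\theta;Z_i')-U\|^2\le C\delta^2.$$

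The triples $(U,\hat\theta,Z_i')$ and $(U,\hat\theta,G_0)$ have the same law, so the bound also holds for $\psi(\hat\theta;G_0)$. Let $U'$ be the net point nearest to $\psi(\hat\theta;G_0)$. Since $U\in\mathcal N$, we have $\|U'-U\|\le2\|\psi(\hat\theta;G_0)-U\|$.

Thus $U'$, with inspected data $X_i$, is a hint of error at most $C\delta^2$. By conditional independence of the $G_j$, its cost satisfies

$$I(U';\mathcal I\mid X_i)\le I(G_0,\dots,G_J;U\mid X_i)\le(J+1)\frac hm\le\frac{Ch}{mb\delta_0^2}.$$

*Step 3: iterating.* By (4), $mb\delta_0^2\ge\sqrt A\,(d/(mb))^{1/K}$. After $K$ compressions, the error is at most $(C/\sqrt A)^Kr^2$ and the cost is at most $mb\log(3A^{K/4})(C/\sqrt A)^K$. For large $A$, these are at most $\epsilon^2r^2$ and $\epsilon^2mb$.

*Step 4: guessing the hint.* By Markov's inequality, with probability at least $1-3\epsilon$ over $(\mathcal I,X)$, the law of $U$ given $(\mathcal I,X)$ has two properties. It gives mass at least $1/2$ to $B(\bar w,\sqrt\epsilon\,r)$, and its relative entropy from the law of $U$ given $X$ is at most $\epsilon mb$. By data processing, the latter law gives that ball mass at least $\frac14e^{-2\epsilon mb}$.

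The procedure draws $\lceil e^{3\epsilon mb}\rceil$ candidates from the law of $U$ given $X$. With probability at least $1-4\epsilon$, one of them lies in the ball. It returns the candidate that minimizes the average loss $\hat L$ over one further batch from every client.

Let $\bar F=\frac1m\sum_iF_i$ and $\xi=\nabla\hat L(\bar w)-\nabla\bar F(\bar w)$. For $u\in\mathcal N$,

$$\hat L(u)-\hat L(\bar w)=\bar F(u)-\bar F(\bar w)+\langle\xi,u-\bar w\rangle+e(u),$$

where $e(u)$ is an average of $mb$ independent centered terms bounded by $4\kappa r^2$. Also $\mathbb E\|\xi\|^2\le C/(mb)\le Cr^2/A$. By the inequalities of Hoeffding and Markov, with probability at least $1-2\epsilon$ the last two terms have size at most $C\sqrt\epsilon\,r^2$ for all candidates. Finally, (2) gives

$$\tfrac12\|u-\bar w\|^2-\tfrac\kappa2R^2\le\bar F(u)-\bar F(\bar w)\le\tfrac\kappa2\big(\|u-\bar w\|^2+R^2\big).$$

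So the selected point has squared error at most $C\sqrt\epsilon\,r^2\le r^2/36$, with probability at least $1-6\epsilon\ge3/4$. ∎

**Proof of Theorem 1(b).** Lemma 1(a) gives the bound $C/n$. Let $K$ be the smallest minimizer in $\Psi(\beta)$ and put $\varepsilon^2=\beta^K(R^2+D^{1/K}/N)$. We may assume $\varepsilon<1$. The minimized expression is nondecreasing once $K^2\ge\log D/\log\beta$. Hence $\beta^K\le\beta e^{\sqrt{\log\beta\log D}}$, and the hypothesis gives $n\ge\beta^K\log^3N$.

Use the radii $r_j=2^{j-j_0}$ for $j=j_0,\dots,1$, where $\varepsilon\le r_1<2\varepsilon$, so that $j_0=O(\log N)$. Start at zero. At stage $j$, run Lemma 2 independently $O(j)$ times with radius $r_j$ and batch size $b_j=\lfloor n/(CKj^3)\rfloor$. This uses at most $n$ samples per client in total. Condition (4) holds for large $\beta$, because $r_j^2\ge4^{j-1}\varepsilon^2$ while replacing $N$ by $mb_j$ costs a factor at most $CK^2j^6$.

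As in the median trick of Nemirovski and Yudin (1983), move to an output that lies within $r_j/3$ of more than half of the outputs, or to any output if there is none. If the earlier stages succeeded, the new point is within $r_j/2$ of $\bar w$ except with probability $8^{-j}$. A first failure at stage $j$ leaves a final error at most $3r_j$.

The mean squared distance to $\bar w$ is therefore at most $r_1^2+9\sum_j8^{-j}r_j^2\le C\varepsilon^2$. Since $R\le\varepsilon$, the same bound holds for every $w_i$. ∎

### A.3 The Hard Instances

**Lemma 3 (Codes).** For every large $k$ divisible by 3, there are disjoint sets $\mathcal C(x)\subset\{\pm k^{-1/2}\}^k$ and unit vectors $u(x)\in\mathbb R^{4k}$, indexed by $x\in\{0,1\}^{k/3}$, such that:

- distinct elements of $\bigcup_x\mathcal C(x)$ are at distance at least $1/3$;
- any $\lfloor k/20\rfloor$ coordinates of a uniform element of $\mathcal C(x)$ have independent uniform signs;
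- $|\langle u(x),u(x')\rangle|\le1/2$ for $x\ne x'$.

*Proof.* Take random nested binary linear codes $C_2\subset C_1$ of length $k$ and dimensions $k/3$ and $2k/3$. Each of $C_1$ and $C_2^\perp$ contains a nonzero word of weight at most $k/20$ with probability at most $2^{(0.29-1/3)k}$. Fix a pair for which neither does. Let the sets $\mathcal C(x)$ be the cosets of $C_2$ in $C_1$, written with signs. The distance of $C_1$ gives the first property, and that of $C_2^\perp$ gives the second. Normalized random sign vectors give the third, by Hoeffding's inequality and a union bound. ∎

The next lemma moves the minimizer of a quadratic to a prescribed place. A *well* $W$ creates the new minimum, and a thin *channel* $V$ drains the old one into it. Many disjoint channels can lead to one well.

Write $\mathbb R^d=E\oplus E'$ orthogonally, and fix $\gamma=10^{-4}$ and $\omega=\gamma/1200$.

**Lemma 4 (Wells and channels).** Let $a,a'\in E$ with $\|a\|\le1$ and $\|a'\|\le\gamma$. Let $u\in E'$ be a unit vector and $p=a+a'$. There are smooth functions $W=W_{a,u}$ and $V=V_{a,a',u}$, supported in $B(0,6)$ and with Hessians bounded by an absolute constant, such that:

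1. On $B(u,1/64)$, we have $\nabla W=a-u$ and $V=0$.
2. Outside $B(u,1/64)$, the function $f=\frac12\|w-p\|^2+W+V$ satisfies $\|\nabla f\|\ge\omega$.
3. Mark a second triple by tildes. If $|\langle u,\tilde u\rangle|\le1/2$, then $W$ and $\tilde W$ have disjoint supports, and $W=V=0$ on $B(\tilde u,1/64)$.
4. If $\|p-\tilde p\|\ge\gamma/3$, and either $|\langle u,\tilde u\rangle|\le1/2$ or $(a,u)=(\tilde a,\tilde u)$, then $V$ and $\tilde V$ have disjoint supports.

*Proof.* Fix a smooth nonincreasing $\chi$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Fix a smooth $\varphi\ge0$ supported in $[1/16,4]$, with $\varphi'=-3$ on $[1/10,3]$ and $\varphi'\le0$ on $[3,4]$. Put $\Lambda=100(1+\sup|\varphi'|)$ and $q=u+(u-a)/\Lambda$. Then $\|q-u\|\le1/200$ and $\tau:=\|p-q\|\in[1,2]$.

Write $w=q+t(p-q)/\tau+y$ with $y\perp p-q$, and define

$$W(w)=-\Lambda\int_{\|w-q\|}^\infty s\chi(8s)\,ds+\Lambda\int_{\|w-u\|}^\infty s\chi(64s)\,ds,\qquad V(w)=-\chi(\|y\|/\omega)\varphi(t).$$

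On $B(q,1/16)$ we have $V=0$ and

$$\nabla f=\big(1+\Lambda-\Lambda\chi(64\|w-u\|)\big)(w-u)-a'.$$

This proves property 1, and property 2 inside this ball.

Outside $B(q,1/16)$, the second integral vanishes. If $\|y\|\ge\omega$, the derivative of $f$ in the direction $y/\|y\|$ is at least $\|y\|$, since $W$ and $V$ are nondecreasing in $\|y\|$. If $\|y\|<\omega$, then $|t|\ge1/20$ and

$$\partial_tf=t-\tau+\Lambda\chi(8\|w-q\|)\,t-\varphi'(t).$$

This is at most $-1$ for $t<0$. It is at least $1$ on $[1/20,1/10]$ by the choice of $\Lambda$, on $[1/10,3]$ because $\varphi'=-3$, and for $t\ge3$ because $t-\tau\ge1$. Property 2 follows.

The support of $W$ lies in $B(u,1/3)$. The support of $V$ lies within $2\omega$ of the points $q+s(p-q)$ with $s\in[1/32,4]$, whose $E'$-components are $(1-s)(1+1/\Lambda)u$. This proves property 3.

If two channels meet, two such points are within $4\omega$ of each other. When $|\langle u,\tilde u\rangle|\le1/2$, their $E'$-components force $|1-s|,|1-\tilde s|\le5\omega$, so $\|p-\tilde p\|\le24\omega$. When $(a,u)=(\tilde a,\tilde u)$, they force $|s-\tilde s|\le4\omega$, so $s\|p-\tilde p\|\le12\omega$. In both cases $\|p-\tilde p\|\le384\omega<\gamma/3$, which proves property 4. ∎

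**The construction.** Fix code lengths $d_1\le\dots\le d_K$ and scales $r_l=\gamma^lr_0$. Let $E=\bigoplus_l\mathbb R^{d_l}$ and $\dim E'\ge4d_K$. Take $\mathcal C_l$ and $u_l$ from Lemma 3 with $k=d_l$, placing $\mathcal C_l$ in the $l$-th block of $E$ and $u_l$ in $E'$. A *key* at level $l$ is an element $x_l\in\{0,1\}^{d_l/3}$. Put

$$z_0=0,\qquad z_l=z_{l-1}+r_{l-1}u_l(x_l),\qquad Q_0=\mathbb R^d,\qquad Q_l=B(z_l,r_{l-1}/64).$$

Client $i$ has tables $c_{i,l}(x_l,x_{l+1})\in\mathcal C_l(x_l)$ for $1\le l<K$, and $c_{i,0}=0$. For every prefix $(x_1,\dots,x_l)$ it has one well, and one channel for each $c\in\mathcal C_l(x_l)$. They are given by Lemma 4 with

$$a=c_{i,l-1}(x_{l-1},x_l),\qquad a'=\gamma c,\qquad u=u_l(x_l),$$

and rescaled by $g\mapsto r_{l-1}^2\,g((\cdot-z_{l-1})/r_{l-1})$. We call all these functions *pieces*.

An instance specifies true keys $x_1,\dots,x_K$ and last codewords $c_{i,K}\in\mathcal C_K(x_K)$. These select one true well and one true channel per level at each client. Let $\theta_l=r_lc_{i,l}$, evaluated at the true keys. A sample of client $i$ is

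$$\ell(w)=\tfrac12\|w\|^2-\langle y,w\rangle+\sum_{\text{pieces }g}\sigma_g\,g(w).\tag{5}$$

The sign $\sigma_g$ is $+1$ for the $2K$ true pieces, and is independent and uniform for every other piece. Block $l$ of $y$ keeps a uniformly random set of $j_l$ coordinates of $\theta_l$, multiplied by $d_l/j_l$, and is zero elsewhere.

**Lemma 5.** There is an absolute $c_0\in(0,1)$ with the following property. If $\sum_{l=1}^Kr_l^2d_l/j_l\le c_0$, then an absolute multiple of (5) satisfies Assumptions 1–3 with an absolute constant $\kappa_0$. Its minimizer is $w_i=z_K+\theta_K\in Q_1$.

*Proof.* A piece of level $l$ is supported in the ball $Q_{l-1}$ of its prefix. By properties 1 and 3, all pieces of earlier levels are affine on that ball. Within a level, the wells are pairwise disjoint, and so are the channels, by properties 3 and 4. Hence at most two pieces have nonzero Hessian at any point, and (5) is $C$-smooth.

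False pieces have mean zero, and $\mathbb Ey=\sum_l\theta_l$. On the true ball $Q_l$, the true level-$l$ pieces have total gradient $\theta_{l-1}-(z_l-z_{l-1})$. Summing over levels gives $\nabla F_i(w)=w-z_K-\theta_K$ on $Q_K$. On $Q_{l-1}\setminus Q_l$, the same sum gives

$$\nabla F_i(w)=r_{l-1}\nabla f\Big(\frac{w-z_{l-1}}{r_{l-1}}\Big)-\sum_{j>l}\theta_j,$$

with $f$ as in Lemma 4. This has norm at least $r_{l-1}(\omega-2\gamma^2)\ge r_{l-1}\omega/2$.

For $l\ge2$, the ball $Q_{l-1}$ has diameter $O(r_{l-1})$. Outside $B(0,6r_0)$, the gradient is $w-\sum_l\theta_l$. Therefore $\|\nabla F_i(w)\|\ge c\|w-w_i\|$ everywhere, with $w_i=z_K+\theta_K$. As $F_i$ is coercive, $w_i$ is its unique minimizer. Smoothness then gives $F_i-F_i(w_i)\le C\|\nabla F_i\|^2$, which is Assumption 2 after scaling.

False pieces vanish near $w_i$, so $\nabla\ell(w_i)=\mathbb Ey-y$. Its second moment is at most $\sum_lr_l^2d_l/j_l$. Finally $\|w_i\|\le2r_0\le1$ if $c_0$ is small. ∎

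An estimate within $r_0/4$ of $w_1$ determines the first key $x_1$. Consequently,

$$\Pr(\text{client 1 identifies }x_1)\le\tfrac12\quad\Longrightarrow\quad\mathbb E\|\hat w_1-w_1\|^2\ge r_0^2/32.\tag{6}$$

### A.4 The Lower Bound

**Proof of Theorem 1(a).** First take $\ell(w,z)=\frac12\|w-z\|^2$ with unit Gaussian noise in one coordinate. Use two-point tests that move all the $w_i$ by $cN^{-1/2}$, or $w_1$ alone by $c(R\wedge n^{-1/2})$. They give the usual bound $c(1/N+R^2\wedge1/n)$. We may therefore assume $\Psi(2)>C_*(R^2+1/N)$ for a large absolute $C_*$. In particular $d\ge N$.

*Parameters.* Put $p_l=2^lr_l^2/c_0$, and choose $r_0$ so that $p_1=\Psi(2)/C_*$. Then $p_1\le1/(50n)$ and $p_{l+1}\le p_l/4$. Let $K$ be the first index with

$$p_K\le\max\{R^2,1/(50N)\}.$$

Then $k:=K-1\ge1$. Let $d_1=C_1KN$, where $C_1$ is a large absolute multiple of 3. For $l<K$, let $d_{l+1}$ be the least multiple of 3 that is at least $100Np_ld_l$, so that $d_{l+1}\ge2d_l$. With $j_l=\lceil p_ld_l\rceil$, Lemma 5 applies, and

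$$nj_l\le d_l/20\quad(l\le K),\qquad Nj_l\le d_{l+1}/50\quad(l<K).\tag{7}$$

We check that the construction fits in dimension $d$. Since $R^2<p_k\le4^{1-k}p_1$, the definition of $\Psi(2)$ gives $C_*p_1\le2p_1+2^kD^{1/k}/N$. Hence $Np_1\le2^{k+1}D^{1/k}/C_*$, and

$$d_K\le d_1\prod_{l=1}^k200Np_l\le C_1(k+1)ND\,(800/C_*)^k\le d/6$$

for large $C_*$. The construction needs at most $6d_K$ dimensions.

*The prior.* Draw the keys and all table entries independently and uniformly. If $p_K\le R^2$, draw the last codewords $c_{i,K}$ independently and uniformly from $\mathcal C_K(x_K)$. The heterogeneity is then at most $2r_K\le R$. Otherwise, give all clients the same uniform last codeword. The heterogeneity is then zero, and $Nj_K\le d_K/20$. Reveal the tables and the sampled coordinate sets to the learner.

*The vectors $y$ hide $x_1$.* Let $Y_l$ list the observed signs of the level-$l$ codewords, counting each coordinate of each codeword once. Let $t_l$ be the total variation distance of $(x_l,Y_l,\dots,Y_K)$ from uniform, given the revealed information. By Lemma 3, $t_K=0$.

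For $l<K$, the key $x_l$ is independent of $(x_{l+1},Y_{l+1},\dots,Y_K)$. Replace the latter tuple by a uniform one, at cost $t_{l+1}$. For fixed $x_l$, the law of $Y_l$ is then the empirical distribution of $2^{d_{l+1}/3}$ strings, one for each value of $x_{l+1}$. Over the random tables, (7) and Lemma 3 show that these strings are independent and uniform, with length at most $d_{l+1}/50$. By Cauchy–Schwarz,

$$\mathbb Et_l\le\mathbb Et_{l+1}+\big(2^{d_{l+1}/50-d_{l+1}/3}\big)^{1/2}\le\mathbb Et_{l+1}+2^{-d_{l+1}/7}.$$

Thus $\mathbb Et_1\le2^{-d_1/7}$.

*The signs add little.* If all the signs $\sigma_g$ were uniform, the learner would identify $x_1$ with probability at most $2^{-d_1/3}+2^{-d_1/7}$. The true law of the signs has density at most $2^{2KN}$ with respect to the uniform law. So the true success probability is at most $2^{2KN+1-d_1/7}\le1/2$. By (6), the error is at least $r_0^2/32\ge c\Psi(2)$. ∎

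## Appendix B. Proof of Communication Complexity

### B.1 Proof of Theorem 2

If $R^2>1/n$, use Lemma 1(a). Otherwise write $L_i=L(\cdot;S_i)$, and let $f_i$ be the convex envelope of

$$\tilde L_i(w)=L_i(w)+16\kappa(\|w\|-2)_+^2.$$

The function $\tilde L_i$ is bounded below and $33\kappa$-smooth. Translating a nearly optimal convex combination by $\pm v$ shows that $f_i(w+v)+f_i(w-v)-2f_i(w)\le33\kappa\|v\|^2$. So $f_i$ is also $33\kappa$-smooth. The protocol runs gradient descent on $f=\frac1m\sum_if_i$ from zero, with step $1/(33\kappa)$, and projects the last iterate onto the unit ball.

Let $\xi_i=\nabla L_i(w_i)$ and

$$e_i(w)=L_i(w)-L_i(w_i)-\langle\xi_i,w-w_i\rangle-\big(F_i(w)-F_i(w_i)\big).$$

On $B(w_i,t)$, the function $e_i$ is $2\kappa t$-Lipschitz and is an average of $n$ independent centered terms bounded by $\kappa t^2$. A $t/(64\kappa)$-net and Hoeffding's inequality give $\sup|e_i|\le t^2/16$ there, except with probability $C^de^{-cn}$. Take a union bound over the clients and over dyadic $t\in[1/N,4]$. With probability at least $1-1/N$, inequality (2) then gives

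$$\tilde L_i(w)\ge L_i(w_i)+\langle\xi_i,w-w_i\rangle+\tfrac14\|w-w_i\|^2-N^{-2}\tag{8}$$

for all $i$ and all $\|w\|\le3$. For $\|w\|\ge3$, the penalty is at least $\kappa\|w-w_i\|^2$, so (8) follows from smoothness.

The right side of (8) is convex, so it also bounds $f_i$ from below. Moreover, $f_i(\bar w)\le L_i(w_i)+\langle\xi_i,\bar w-w_i\rangle+\kappa R^2/2$. Averaging, with $\bar\xi=\frac1m\sum_i\xi_i$, gives

$$f(w)-f(\bar w)\ge\tfrac18\|w-\bar w\|^2-\eta,\qquad\eta=2\|\bar\xi\|^2+\tfrac\kappa2R^2+N^{-2}.$$

A gradient step on this smooth convex function satisfies

$$\|w^{t+1}-\bar w\|^2\le\|w^t-\bar w\|^2-\tfrac2{33\kappa}\big(f(w^{t+1})-f(\bar w)\big).$$

Hence $\|w^T-\bar w\|^2\le(1+\frac1{132\kappa})^{-T}+8\eta$. Since $\mathbb E\|\bar\xi\|^2\le1/N$, it suffices to take $T=O(\log N)$.

With probability at least $1-1/N$, all $\|\xi_i\|\le N$. Together with (8) and smoothness, this bounds every transmitted gradient by $CN$. Clip coordinates at that level and round them to multiples of $N^{-2}$. Gradient steps are nonexpansive, so rounding moves the output by $O(T\sqrt d/N^2)$. After the final projection, the exceptional events contribute $O(1/N)$. ∎

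### B.2 Proof of Theorem 3

Use one level of the construction in Appendix A.3. Let $d_1$ be the largest multiple of 3 with $6d_1\le d$, and put

$$M=2^{d_1/3},\qquad j_1=\lfloor d_1/(100n)\rfloor\ge1,\qquad r_1^2=c_0j_1/d_1\ge c/n.$$

For each client $i$ and each key $x$, draw $c_i(x)\in\mathcal C_1(x)$ independently and uniformly. Give client $i$ one well and one channel per key, now with $a=\gamma c_i(x)$ and $a'=0$. Draw the true key $x^*$ uniformly, and let $\theta_1=r_1c_i(x^*)$.

The proof of Lemma 5 applies, except that the well now cancels $\theta_1$ too. Every client therefore has the minimizer $r_0u_1(x^*)$, and the heterogeneity is zero.

Each client observes at most $nj_1\le d_1/100$ coordinates of its true codeword. By Lemma 3, the vectors $y$ are jointly independent of $x^*$. Make them public, and condition on them and on the protocol's randomness.

The remaining input of client $i$ is determined by $M$ records. Record $x$ consists of $c_i(x)$ and $2n$ signs. Let $P_0$ be the law under which all records of all clients are independent and uniform. Let $H_i(x)$ be the event that the signs of record $x$ are all $+1$ and that $c_i(x)$ agrees with the observed coordinates. Its probability $q_i$ under $P_0$ does not depend on $x$, and

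$$q_i\ge2^{-2n-nj_1}\ge q:=2^{-3d_1/100}.$$

Given $x^*=x$, the true law is $P_0$ conditioned on $\bigcap_iH_i(x)$.

The inputs that produce a transcript $\pi$ form a rectangle $\prod_i\mathcal A_i$, in which at most $B$ factors are proper subsets. Put $\lambda_i(x)=P_0(H_i(x)\mid\mathcal A_i)/q_i$. Relative entropy from a product measure is superadditive over the records. With Pinsker's inequality, this gives

$$\frac1M\sum_x|\lambda_i(x)-1|\le\frac1q\sqrt{\frac{\log(1/P_0(\mathcal A_i))}{2M}}.$$

The logarithms sum over $i$ to $\log(1/P_0(\pi))$, whose mean under $P_0$ is at most $B$. By Cauchy–Schwarz and Jensen, for a uniform key $x$,

$$\mathbb E_{P_0}\mathbb E_x\sum_i|\lambda_i(x)-1|\le\frac B{q\sqrt M}.$$

Let $\hat x$ be any guess computed from $\pi$ and the records of client 1. Under $P_0$, the clients' inputs remain independent given $\pi$. Therefore

$$\Pr(\hat x\ne x^*)=\mathbb E_{P_0}\mathbb E_x\Big[\frac{\mathbf 1_{H_1(x)}}{q_1}\,\mathbf 1\{\hat x\ne x\}\prod_{i\ge2}\lambda_i(x)\Big].$$

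The first factor has mean one and is at most $1/q$. The product of the others is at least $1-\mathbf 1\{\hat x=x\}-\sum_i|\lambda_i(x)-1|$. Hence

$$\Pr(\hat x=x^*)\le\frac1{qM}+\frac B{q^2\sqrt M}\le(B+1)\,2^{-d_1/10}.$$

This is at most $1/2$ for $B\le2^{cd}$. By (6), the error is at least $r_0^2/32\ge c/n$. ∎
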